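# Optimal Fidelity Margins for Quantum Control under Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest fidelity-threshold margin that deterministic open-loop control of an $N$-level system can achieve when a Hamiltonian perturbation may follow any trajectory in a given symmetric convex set. Norm-based certificates give $\theta/(\rho t_f)$, where $\cos\theta$ is the threshold on the trace-amplitude gate fidelity, $t_f$ is the gate time, and $\rho$ is the normalized Frobenius radius of the set. For $k$-local uncertainty on any number of qubits and $\theta\le 3^{-k}/4$, we prove that the best margin over all control Hamiltonians of norm at most $\Omega\ge\pi/t_f$ is $\theta/[t_f(m+\rho/\sqrt{\Omega t_f})]$, up to factors depending only on $k$. Here $m$ is the mean half-width of the set, which can be smaller than $\rho$ by a factor of order $N$. For every controllable plant we also find the exact constant in the limit of long gates and tight thresholds, both for these perturbations and for bounded coupling to an arbitrary finite-dimensional bath.

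## I. Introduction

A robustness margin states how much model error a controller tolerates before it misses its specification. O'Neil *et al.* [1] certify such a margin for a given quantum gate controller and one constant uncertain parameter. They leave open simultaneous parameters, arbitrary variation within the gate, and synthesis for a large margin. Together these raise a basic question: what is the largest margin that any controller can have, and which property of the uncertainty determines it?

Existing worst-case guarantees bound the error of a given controller. Those based on Hamiltonian norms [2], averaging [3], or set membership [4] need the product of perturbation strength and gate time to be at most of order one. Results on synthesis concern the first-order cancellation of static errors [5]–[7] or of finitely many waveforms [8]. Such cancellation is impossible for all waveforms at once. Chaotic dynamics [9] and randomized sequences [10]–[12] slow the accumulation of errors, for an error model fixed before the random choices are made. A margin must also hold for a trajectory chosen with full knowledge of the controller.

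To first order, the possible errors form a Minkowski sum of rotated copies of the uncertainty set. Rotations preserve mean width, and averages of many random rotations approach a ball. This is the global form of Dvoretzky's theorem [13], [14], and it suggests the answer. It does not prove it, because near the optimum the product of perturbation strength and gate time can be of order $N\theta$, which at a fixed threshold is unbounded. Our main estimates therefore treat the full nonlinear dynamics.

The paper provides:

1. an upper bound on the margin of every controller in terms of mean width, under a spectral flatness condition that cannot be dropped (Theorem 1);
2. the exact optimal constant for every controllable plant, for long gates and tight thresholds (Theorem 3);
3. matching upper and lower bounds, uniform in the number of qubits, for $k$-local uncertainty and arbitrary control Hamiltonians of norm at most $\Omega$, when $\theta\le3^{-k}/4$ and $\Omega t_f\ge\pi$ (Theorem 5, the main result);
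4. the analogue of the second item for a quantum bath with unrestricted memory (Theorem 6).

## II. Quantum Dynamics and Control Problem

Let $N\ge2$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$, and $\|A\|_q=(\operatorname{tr}|A|^q)^{1/q}$. The operator norm is $\|\cdot\|_\infty$ and the unnormalized Frobenius norm is $\|\cdot\|_F$. The traceless Hermitian matrices form a Euclidean space $\mathfrak h$ of dimension $N^2-1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *controller* is a piecewise-constant Hamiltonian $H(t)$ on $[0,t_f]$, with propagator $\dot U=-iHU$, $U(0)=I$. It is *perfect* if $U(t_f)$ equals the target gate $U_f$ up to a phase. A *plant* restricts controllers to
$$H(t)=H_0+\sum_j f_j(t)H_j,\qquad |f_j(t)|\le f_{\max}.$$
We call the plant *controllable* if, for some $t_0$, it generates every unitary up to a phase in time exactly $t_0$, and hence in any longer time. This holds whenever $f_{\max}>0$ and the traceless parts of the $iH_j$, $j\ge0$, generate $\mathfrak{su}(N)$ [15, Sec. 7].

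Errors are measured by $\angle(A,B)=\arccos|\langle A,B\rangle|$. This is a bi-invariant metric on unitaries modulo phase. It is at most the $\|\cdot\|_2$-length of any connecting path of unitaries, and
$$\sin\angle(A,B)\le\|A-B\|_2,\qquad \angle(A,B)\le\tfrac\pi2\|A-B\|_2 .$$
The fidelity threshold is $\mathcal F_{\rm Th}=\cos\theta=1-\varepsilon$ with $0<\theta<\pi/2$. Note that $\sqrt{2\varepsilon}\le\theta$.

## III. Structured Perturbations

The uncertainty is described by a compact convex set $\mathcal D=-\mathcal D\subset\mathfrak h$ with $\mathcal D\neq\{0\}$. At level $r$, the perturbed Hamiltonian is $H(t)+x(t)$ for an arbitrary measurable $x(t)\in r\mathcal D$. Let $\tilde U$ be its propagator. The level $r$ is *safe* if $|\operatorname{tr}(U_f^\dagger\tilde U(t_f))|\ge\cos\theta$ for all such $x$. The *margin* $\mathcal M$ of the controller is the supremum of the safe levels, or zero if there are none.

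We write $\mathcal M^*(t_f)$ for the supremum of $\mathcal M$ over the controllers of a given plant. We write $\mathcal M^*_\Omega(t_f)$ for the supremum over all controllers with $\|H(t)\|_\infty\le\Omega$.

The error $E(t)=U(t)^\dagger\tilde U(t)U_f^\dagger U(t_f)$ obeys
$$\dot E=-i\hat xE,\qquad \hat x=U^\dagger xU,$$
and the fidelity is $|\operatorname{tr}E(t_f)|$. A perturbation can be switched off at any time. Thus, at a safe level,
$$|\operatorname{tr}E(t)|\ge\cos\theta\quad\text{for all }t\text{ and all }x.\tag{1}$$

Let $h(Y)=\max_{G\in\mathcal D}\langle Y,G\rangle$. Let $g$ be a standard Gaussian vector in $\mathfrak h$, and let $Q$ be a Haar-random unitary. The radius, Gaussian width, mean half-width, and orbit width of $\mathcal D$ are
$$\rho=\max_{G\in\mathcal D}\|G\|_2,\quad w=\mathbb E\,h(g),\quad m=\frac{w}{\mathbb E\|g\|_2},\quad \kappa=\max_{Y\in\mathfrak h,\ \|Y\|_2=1}\mathbb E\,h(QYQ^\dagger).$$
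Since $m$ is the mean of $h$ over the unit sphere,
$$m\le\kappa,\qquad \sqrt{2/\pi}\,\rho\le w\le\sqrt{N^2-1}\,m.\tag{2}$$
The error moves at speed at most $r\rho$, so every perfect controller satisfies
$$\mathcal M\ge\theta/(\rho t_f).\tag{3}$$
For drift uncertainty this is, to leading order, twice the one-step radius of [1].

We also need to measure how concentrated the spectra of the perturbations are. With $\mathcal S=\operatorname{span}\mathcal D$ and $d=\dim\mathcal S$, put
$$K=\max_{0\ne G\in\mathcal S}\frac{\|G\|_\infty}{\|G\|_2}\le\sqrt N,\qquad \Lambda=\max_{0\ne G\in\mathcal S}\frac{\|G\|_4^2}{\|G\|_2^2},\qquad \nu=\frac{K^2d}{\sqrt N}.$$
By [16, Thm. 2], for every unit $Y\in\mathfrak h$ the projection of $\sqrt{N^2-1}\,QYQ^\dagger$ onto $\mathcal S$ is within $L^1$-Wasserstein distance $8\nu$ of a standard Gaussian in $\mathcal S$. As $h$ is $\rho$-Lipschitz, $\sqrt{N^2-1}\,\kappa\le w+8\nu\rho$. Then (2) gives
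$$m\le\kappa\le(1+11\nu)\,m.\tag{4}$$

For $N=2^n$, we call $\mathcal D$ *$k$-local* if its elements are sums of terms acting on at most $k$ qubits each. Let $d_k\le(3n+1)^k$ be the number of nontrivial Pauli strings of weight at most $k$. The Pauli expansion gives $d\le d_k$ and $K^2\le d_k$. The hypercontractive inequality of [17] gives $\|G\|_4\le3^{k/2}\|G\|_2$. Hence
$$\Lambda\le3^k,\qquad \nu\le(3n+1)^{2k}2^{-n/2}.\tag{5}$$

## IV. Growth of the Error Set

Theorem 1 bounds the margin of every controller. The proof shows that the Gaussian width of the set of reachable errors grows at a rate the controller cannot reduce. Three lemmas prepare this.

To remove global phases, regard a unitary $E$ as a unit vector $|E\rangle$ in $(\mathbb C^{N\times N},\langle\cdot,\cdot\rangle)$ and set $P_E=|E\rangle\langle E|$. Let $\mathcal E$ be the real space of Hermitian operators on this Hilbert space, with inner product $(P,P')=\frac12\operatorname{Tr}(PP')$ and norm $|\cdot|$. Let $G\in\mathfrak h$ act by left multiplication, and define $A_GP=-i[G,P]$. Then $A_G$ is skew-symmetric on $\mathcal E$, its norm is at most $2\|G\|_\infty$, and
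$$\tfrac{d}{dt}P_E=A_{\hat x}P_E,\qquad |P_E-P_{E'}|=\sin\angle(E,E').$$
Finally, define
$$\chi=1-3\varepsilon-\min\{K^2\varepsilon,\ \Lambda\sqrt{2\varepsilon}\}.$$

**Lemma 1.** *For every unitary $E$, the map $G\mapsto A_GP_E$ is a linear isometry of $\mathfrak h$ into $\mathcal E$. If $|\operatorname{tr}E|\ge1-\varepsilon$ and $G$ is unitarily conjugate to an element of $\mathcal S$, then $(A_GP_I,A_GP_E)\ge\chi\|G\|_2^2$.*

*Proof.* We have $A_GP_E=-i(|GE\rangle\langle E|-|E\rangle\langle GE|)$ and $\langle E,GE\rangle=0$, which gives the isometry. Choose the phase of $E$ so that $F=\operatorname{tr}E\ge1-\varepsilon$. Multiplying out gives
$$(A_GP_I,A_GP_E)=F\operatorname{Re}\operatorname{tr}(G^2E)-|\operatorname{tr}(GE)|^2.$$
The matrix $B=I-(E+E^\dagger)/2$ satisfies $0\le B\le2I$ and $\operatorname{tr}B\le\varepsilon$, so $\|B\|_2^2\le2\varepsilon$. Hölder's inequality yields
$$\operatorname{Re}\operatorname{tr}(G^2E)=\|G\|_2^2-\operatorname{tr}(G^2B)\ge\big(1-\min\{K^2\varepsilon,\Lambda\sqrt{2\varepsilon}\}\big)\|G\|_2^2 .$$
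Also $|\operatorname{tr}(GE)|^2=|\langle G,E-FI\rangle|^2\le(1-F^2)\|G\|_2^2\le2\varepsilon\|G\|_2^2$. Combining these bounds proves the claim. ∎

Let $\Gamma$ be a standard Gaussian vector in $\mathcal E$. For a compact set $\mathcal P\subset\mathcal E$, the support function $h_{\mathcal P}(\Gamma)=\max_{P\in\mathcal P}(\Gamma,P)$ is Lipschitz. Almost surely its maximizer is unique and equals $P_\Gamma=\nabla h_{\mathcal P}(\Gamma)$.

For a fixed $P_E$, Lemma 1 gives $\mathbb E\max_{G\in\mathcal D}(\Gamma,A_GP_E)=w$. The key step is that little is lost when $P_E$ is replaced by $P_\Gamma$, although $P_\Gamma$ depends on $\Gamma$.

**Lemma 2.** *Suppose $\chi>0$. Let $\mathcal P$ be a nonempty compact set of projectors $P_E$ with $|\operatorname{tr}E|\ge1-\varepsilon$, and let $\mathcal D'$ be a unitary conjugate of $\mathcal D$. Then*
$$\mathbb E\max_{G\in\mathcal D'}(\Gamma,A_GP_\Gamma)\ge\chi w.$$

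*Proof.* Take an orthonormal basis $e_a$ of $\mathcal S'=\operatorname{span}\mathcal D'$ and write $A_a=A_{e_a}$. By Lemma 1, the variables $\gamma_a=(\Gamma,A_aP_I)$ are the coordinates of a standard Gaussian $\gamma\in\mathcal S'$.

The bounded vector field $A_a\nabla h_{\mathcal P}$ has zero distributional divergence, because $A_a$ is skew-symmetric and distributional derivatives commute. Test this against the Gaussian density times a smooth function $\psi$ that is bounded together with its derivatives. The result is
$$\mathbb E\big[\psi\cdot(\Gamma,A_aP_\Gamma)\big]=\mathbb E\,(\nabla\psi,A_aP_\Gamma).\tag{6}$$

Let $\phi$ be the support function of $\mathcal D'$ on $\mathcal S'$, convolved with a centered Gaussian of small variance. It is smooth and convex, its derivatives are bounded, and $\nabla\phi$ takes values in $\mathcal D'$. Apply (6) with $\psi=\partial_a\phi(\gamma)$ and sum over $a$:
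$$\mathbb E\,(\Gamma,A_{\nabla\phi(\gamma)}P_\Gamma)=\mathbb E\sum_{a,b}\partial_a\partial_b\phi(\gamma)\,(A_bP_I,A_aP_\Gamma)\ge\chi\,\mathbb E\sum_a\partial_a^2\phi(\gamma).$$
The inequality follows by diagonalizing the positive semidefinite Hessian and applying Lemma 1 to its eigenvectors. Gaussian integration by parts and convexity give
$$\mathbb E\sum_a\partial_a^2\phi(\gamma)=\mathbb E\langle\gamma,\nabla\phi(\gamma)\rangle\ge\mathbb E\,\phi(\gamma)-\phi(0).$$
The right side tends to $w$ as the smoothing variance tends to zero. ∎

**Lemma 3.** *For $\mathcal P$ as in Lemma 2, $\ \mathbb E\,h_{\mathcal P}(\Gamma)\le\sqrt{2\varepsilon}\,(1+4\varepsilon)\,\mathbb E\|g\|_2$.*

*Proof.* Every element of $\mathcal P$ is $P_{e^{iX}}$ for some $X$ in
$$\mathcal X=\{X=X^\dagger:\ \|X\|_\infty\le\pi,\ \operatorname{tr}(I-\cos X)\le\varepsilon\}.$$
This projector depends only on the traceless part $X^\circ$, so $|P_{e^{iX}}-P_{e^{iX'}}|\le\|X^\circ-X'^\circ\|_2$. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increments has a smaller expected supremum [18, Thm. 7.2.11]. Hence $\mathbb E\,h_{\mathcal P}(\Gamma)\le\mathbb E\max_{X\in\mathcal X}\langle g,X\rangle$.

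For real $u$ and $|\xi|\le\pi$,
$$u\xi\le1-\cos\xi+u^2/2+u^4.\tag{7}$$
To see this, assume $u,\xi>0$ and put $s=2\sin(\xi/2)\le2$ and $u=\lambda s$. The arcsine series gives $\xi\le s+\frac{\pi-2}{8}s^3\le s+s^3/7$. Since $1-\cos\xi=s^2/2$ and $s^2\le4$, it suffices to show $\lambda^4+(1-\lambda)^2/8-\lambda/7\ge0$. This expression equals $(\lambda^2-\frac18)^2+\frac38\lambda^2-\frac{11}{28}\lambda+\frac7{64}$, and the last three terms form a quadratic with negative discriminant.

Put $Y=g/\|g\|_2$ and $a=\sqrt{2\varepsilon}$. The squared overlaps between eigenbases of $Y$ and $X$ form a doubly stochastic matrix. Averaging (7) with these weights gives
$$a\langle Y,X\rangle\le\varepsilon+a^2/2+a^4\operatorname{tr}Y^4 .$$
Let $D=N^2-1$. An orthonormal basis of $\mathfrak h$ satisfies $\sum_je_jMe_j=N^2(\operatorname{tr}M)I-M$. Wick's formula therefore gives $\mathbb E\operatorname{tr}g^4=2D^2-D$, while $\mathbb E\|g\|_2^4=D(D+2)$. Since $Y$ is independent of $\|g\|_2$, we get $\mathbb E\operatorname{tr}Y^4\le2$. Thus $\mathbb E\max_{\mathcal X}\langle Y,X\rangle\le a(1+2a^2)$, and the lemma follows. ∎

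**Theorem 1.** *If $\chi>0$, then every controller, of any strength and nominal fidelity, satisfies*
$$\mathcal M\le\frac{1+4\varepsilon}{\chi}\cdot\frac{\sqrt{2\varepsilon}}{m\,t_f}.$$

*Proof.* Let $r$ be safe. Let $\mathcal P(t)$ be the closure of the set of reachable projectors $P_{E(t)}$, and put $W(t)=\mathbb E\,h_{\mathcal P(t)}(\Gamma)$. The function $W$ is nondecreasing and $W(0)=0$. By (1), Lemmas 2 and 3 apply to each $\mathcal P(t)$.

Starting from $P_\Gamma\in\mathcal P(t)$, hold $x=rG$ for a short time $s$. This shows that
$$h_{\mathcal P(t+s)}(\Gamma)\ge h_{\mathcal P(t)}(\Gamma)+rs\max_{G\in\mathcal D}\big(\Gamma,A_{U(t)^\dagger GU(t)}P_\Gamma\big)-|\Gamma|\,o(s),$$
with $o(s)$ independent of $\Gamma$. By Lemma 2, $W'\ge r\chi w$ almost everywhere. Hence $W(t_f)\ge r\chi t_f\,m\,\mathbb E\|g\|_2$, and Lemma 3 completes the proof. ∎

**Remark 1.** A condition such as $\chi>0$ is necessary. Take $N>2$, $\mathcal D=[-1,1]\,G$ with $G=|1\rangle\langle1|-I/N$, $H=0$, and $U_f=I$. The fidelity never falls below $1-2/N$. At $\varepsilon=2/N$ the margin is infinite, although $K^2\varepsilon=2(N-1)/N<2$.

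**Remark 2.** If $x(t)\in r\alpha(t)\mathcal D$ for a piecewise-constant weight $\alpha$, the same proof replaces $t_f$ by $\int|\alpha|\,dt$. This covers the multiplicative control errors of [1] when they vary in time.

A second limit applies to controllers of bounded strength.

**Theorem 2.** *If $\Lambda\theta\le1/4$ and $\|H(t)\|_\infty\le\Omega$ with $\Omega>0$, then*
$$\mathcal M\le\frac{2\theta\sqrt{1+8\Omega t_f}}{\rho\,t_f}.$$

*Proof.* Since $\Lambda\ge1$, the hypothesis gives $\chi\ge1/2$. Let $r$ be safe, and choose $G\in\mathcal D$ with $\|G\|_2=\rho$. Write $A_t=A_{U(t)^\dagger GU(t)}$ and $P(t)=P_{E(t)}$. Divide $[0,t_f]$ into $L=\lceil8\Omega t_f\rceil$ intervals of equal length $\Delta$, and hold $x=\pm rG$ on each.

Over an interval starting at $t_1$, the quantity $(P_I,P(t))=\frac12|\operatorname{tr}E(t)|^2$ changes by exactly
$$\pm r\int(P_I,A_tP(t_1))\,dt-r^2\iint_{s<t}(A_tP_I,A_sP(s))\,ds\,dt .$$
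Choose the sign that makes the first term nonpositive. Within the interval, $|(A_t-A_s)P_I|\le2\Omega\rho\Delta\le\rho/4$. By Lemma 1 and (1), the second integrand is at least $\rho^2/4$. Each interval thus causes a decrease of at least $r^2\rho^2\Delta^2/8$. The total decrease is at most $\frac12\sin^2\theta$, so $r\rho t_f\le2\theta\sqrt L$. ∎

## V. Optimal Robustness Margins

We now construct controllers that meet these limits, first for long gates on a fixed plant and then for a prescribed control strength.

### a) Long gates

A *loop* is a controller that returns $U$ to the identity up to a phase. Its *occupation measure* is the law of $U(t)$, modulo phase, at a uniformly random time.

**Lemma 4.** *A controllable plant has loops whose occupation measures converge weakly to Haar measure.*

*Proof.* The controls of duration $t_0$ have a $\sigma$-compact parameter space and a continuous endpoint map. We can therefore choose, in a Borel manner, a control generating each unitary.

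Take independent Haar unitaries $U_1,U_2,\dots$ and steer from $U_\ell$ to $U_{\ell+1}$ with the control chosen for $U_{\ell+1}U_\ell^\dagger$. This increment is independent of $U_\ell$, so $U(t)$ is Haar distributed throughout the segment. The even segments are independent and identically distributed, as are the odd ones. Apply the strong law of large numbers to a countable dense set of continuous functions. It shows that the occupation measures converge to Haar measure almost surely. One initial and one final segment close the loop without changing the limit. ∎

**Theorem 3.** *For every controllable plant, target, set $\mathcal D$, and threshold,*
$$\liminf_{t_f\to\infty}t_f\,\mathcal M^*(t_f)\ge\theta/\kappa .$$
*Conversely, if $8N^{5/2}\theta<1$, then every controller satisfies $t_f\mathcal M\le(1+8N^{5/2}\theta)\,\theta/\kappa$.*

*Proof.* Fix $\eta>0$. The functions $U\mapsto h(UYU^\dagger)$, for unit $Y\in\mathfrak h$, are equicontinuous. By Lemma 4 there is a loop of some period $t_p$ on which all their time averages are at most $\kappa+\eta$. Over one period, $X=\int\hat x\,dt$ then satisfies
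$$\|X\|_2=\max_{\|Y\|_2=1}\langle Y,X\rangle\le rt_p(\kappa+\eta).$$
The error propagator over the period is $e^{-iX}+O(r^2)$.

Repeat the loop, and reach $U_f$ in a final segment of duration between $t_0$ and $t_0+t_p$. By bi-invariance,
$$\angle(E(t_f),I)\le rt_f(\kappa+\eta)+O(r^2t_f+r).$$
The remainder vanishes as $t_f\to\infty$ with $rt_f$ fixed. This proves the first claim.

For the converse, let $r$ be safe and let $Y_0$ attain $\kappa$. For $Y=QY_0Q^\dagger$, the expectation of $\int_0^{t_f}h(UYU^\dagger)\,dt$ is $\kappa t_f$. Choose a $Y$ that achieves at least this value, and let $x(t)$ maximize $\langle UYU^\dagger,\cdot\rangle$ over $r\mathcal D$. Then $X=\int_0^{t_f}\hat x\,dt$ has $\|X\|_2\ge y:=r\kappa t_f$.

The trajectories $\pm x$ end at $P_{E(0)}\pm A_XP_{E(0)}$, up to a remainder of norm at most $K(r\rho t_f)^2$. By (2), this is at most $\beta y^2$ with $\beta=2N^{5/2}$. Both endpoints lie within $\sin\theta$ of $P_I$, so $y-\beta y^2\le\theta$. If $4\beta\theta<1$, this inequality fails at $y=(1+4\beta\theta)\theta$. The corresponding level is unsafe, and so are all larger levels. ∎

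### b) Prescribed control strength

The perturbation also acts while the control changes frames, so these transitions must be protected as well. We use two random rotations at a time, one of which is always fully applied.

Let $\Pi$ be a Haar-random projector of rank $\lfloor N/2\rfloor$. The modulus of $\operatorname{Tr}e^{-is\Pi}$ is $N$ at $s=0$ and at most $1$ at $s=\pi$. Choose $s_*\in(0,\pi]$ at which it equals $1$, and set $R=e^{-is_*\Pi}$.

**Lemma 5.** *Let $G\in\mathfrak h$ satisfy $\|G\|_\infty\le K\|G\|_2$, and let $Y$ be Hermitian. Then $\xi=\langle R^\dagger GR,Y\rangle$ has mean zero, and for $q\ge2$,*
$$\|\xi\|_{L^q}\le C\Big(\frac{\sqrt q}{N}+\frac{qK}{N^{3/2}}\Big)\|G\|_2\|Y\|_2 .$$

*Proof.* By Schur's lemma, the map $M\mapsto\mathbb E\,R^\dagger MR$ acts on traceless matrices as the scalar $(|\operatorname{Tr}R|^2-1)/(N^2-1)=0$. Thus $\mathbb E\xi=0$, and $\zeta=\|GRY\|_F$ satisfies $\mathbb E\zeta^2=N\|G\|_2^2\|Y\|_2^2$.

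Haar measure on $\mathrm{SU}(N)$, with the Frobenius metric, has logarithmic Sobolev constant at most $C/N$ [19, Thm. 5.16]. By [20], every Lipschitz function $f$ therefore satisfies
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/N}\,\big\||\nabla f|\big\|_{L^q}.$$
Write $R=QR_0Q^\dagger$ with $Q\in\mathrm{SU}(N)$. As functions of $Q$, we have $|\nabla\xi|\le4\zeta/N$ and
$$|\nabla\zeta|\le2\|G\|_\infty\|Y\|_\infty\le2K\sqrt N\,\|G\|_2\|Y\|_2 .$$
The moment inequality for $\zeta$ gives $\|\zeta\|_{L^q}\le(\sqrt N+CK\sqrt q)\|G\|_2\|Y\|_2$. Applying it again to $\xi$ proves the lemma. ∎

Suppose $\Omega t_f\ge4\pi$, and put
$$L=\lfloor\Omega t_f/(2\pi)\rfloor-1\ge\frac{\Omega t_f}{6\pi},\qquad \Delta=\frac{t_f}{2L+2}\ge\frac\pi\Omega,\qquad a=r\rho\Delta .$$
Take independent copies $(\Pi_\ell,R_\ell)$ of $(\Pi,R)$ for $1\le\ell\le L+1$. The first interval of length $\Delta$ steers $I$ to $R_1$, and the last steers $R_{L+1}$ to $U_f$. Between them lie $L$ *cells* of two intervals each. In cell $\ell$ the propagator follows
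$$e^{-is\Pi_{\ell+1}}R_\ell\quad(s:0\to s_*),\qquad\text{then}\qquad R_{\ell+1}e^{-is\Pi_\ell}\quad(s:s_*\to0),\tag{8}$$
with $s$ linear in time. Each interval uses a constant Hamiltonian of norm at most $\pi/\Delta\le\Omega$, and the controller is perfect.

On each path in (8), $U^\dagger GU$ is a trigonometric polynomial of degree one in $s$. It is a combination of its values at $s_j=2\pi j/3$, $j=0,1,2$, with coefficients $(1+2\cos(s-s_j))/3\in[-1,1]$. Hence
$$X_\ell(x):=\int_{\text{cell }\ell}\hat x\,dt=\sum_{j=1}^6U_{\ell j}^\dagger\,x_{\ell j}\,U_{\ell j},\qquad x_{\ell j}\in r\Delta\,\mathcal D,$$
where the $U_{\ell j}$ are the two expressions in (8) at these three nodes. We identify a trajectory with the array $x=(x_{\ell j})$ in $\mathcal T=(r\Delta\mathcal D)^{6L}$, and define $V_x=e^{-iX_L(x)}\cdots e^{-iX_1(x)}$.

The error propagator of cell $\ell$ and $e^{-iX_\ell}$ both differ from $I-iX_\ell$ by at most $2\Lambda a^2$ in $\|\cdot\|_2$. This follows from the second-order integral remainder and $\|GG'\|_2\le\|G\|_4\|G'\|_4$. Including the two end intervals, we obtain
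$$\angle(E(t_f),I)\le2a+\tfrac\pi2\big(4\Lambda La^2+\|V_x-I\|_2\big).\tag{9}$$

For $x,y\in\mathcal T$, put $\delta_\ell=\sum_j\|x_{\ell j}-y_{\ell j}\|_2$ and define the distances
$$d_2=\Big(\sum_\ell\delta_\ell^2\Big)^{1/2},\qquad d_\infty=\max_\ell\delta_\ell .$$

**Lemma 6.** *Suppose $\Lambda a\sqrt L\le1$. For fixed $x,y\in\mathcal T$ and $s\ge1$, with probability at least $1-4e^{-s}$,*
$$\|V_x-V_y\|_2\le C\Big(d_2+\frac{\sqrt s\,d_2}{N}+\frac{sK\,d_\infty}{N^{3/2}}\Big).\tag{10}$$

*Proof.* Assume $x\ne y$, and let $z_\ell=X_\ell(x)-X_\ell(y)$. Define $Z(t)=I$ for $t\le0$ and
$$\dot Z=-iz_\ell Z-i[X_\ell(y),Z-I]\quad\text{on }[\ell-1,\ell].$$
Then $Z$ is unitary and $Z(L)=V_xV_y^\dagger$. With $\operatorname{Im}Z=(Z-Z^\dagger)/2i$,
$$\tfrac{d}{dt}\,\tfrac12\|Z-I\|_2^2=-\langle z_\ell,\operatorname{Im}Z\rangle .\tag{11}$$
Fix $u>0$. Let $t_*$ be the first time at which $\|Z-I\|_2=u$, with $t_*=\infty$ if there is none. Put $Y_\ell=\operatorname{Im}Z(\ell-2)$ if $t_*\ge\ell-2$, and $Y_\ell=0$ otherwise. Then $\|Y_\ell\|_2\le u$.

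We have $\|z_\ell\|_2\le\delta_\ell$ and, by Hölder's inequality, $\|[z_\ell,X_{\ell'}(y)]\|_2\le12\Lambda a\delta_\ell$ for every $\ell'$. Set $\delta_0=0$. For $t\in[\ell-1,\ell]$ with $t\le t_*$, integrating the equation for $Z$ gives
$$|\langle z_\ell,Z(t)-Z(\ell-2)\rangle|\le\delta_\ell(\delta_\ell+\delta_{\ell-1})+24\Lambda a\,\delta_\ell u .$$
If $t_*\le L$, integrate (11) up to $t_*$. Use $\sum_\ell\delta_\ell\le\sqrt L\,d_2$, and bound the main term of an incomplete last cell by $d_2u$. This yields
$$\tfrac12u^2\le\max_{l\le L}\Big|\sum_{\ell\le l}\langle z_\ell,Y_\ell\rangle\Big|+2d_2^2+25\,d_2u .\tag{12}$$

The matrix $Y_\ell$ depends only on $\Pi_1,\dots,\Pi_{\ell-1}$, while $z_\ell$ depends only on $\Pi_\ell$ and $\Pi_{\ell+1}$. Each of the six terms of $z_\ell$ contains a full rotation $R_\ell$ or $R_{\ell+1}$. Lemma 5 applies to that term after conditioning on the other projectors. Thus, given $\Pi_1,\dots,\Pi_{\ell-1}$, the variable $\langle z_\ell,Y_\ell\rangle$ is centered, with $L^q$ norm at most $C\delta_\ell u(\sqrt q/N+qK/N^{3/2})$.

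Expanding the exponential and using $K\le\sqrt N$, its conditional moment generating function is at most $\exp(C\lambda^2\delta_\ell^2u^2/N^2)$ for $|\lambda|\le cN^{3/2}/(Kd_\infty u)$. The even terms form a martingale difference sequence, as do the odd terms. Apply the maximal inequality to the exponential supermartingales for both parities and both signs of $\lambda$. With probability at least $1-4e^{-s}$, the maximum in (12) is at most
$$Cu\big(\sqrt s\,d_2/N+sKd_\infty/N^{3/2}\big).$$
Take $u$ to be the right side of (10) with a sufficiently large constant. Then (12) is impossible on this event, so $t_*>L$. ∎

**Theorem 4.** *If $\Lambda\theta\le1/4$ and $\Omega t_f\ge\pi$, then for every target there is a perfect controller with $\|H(t)\|_\infty\le\Omega$ and*
$$\mathcal M\ge\frac{c\,\theta}{t_f\big[(1+\nu)\,m+\rho/\sqrt{\Omega t_f}\,\big]}.\tag{13}$$

*Proof.* If $\Omega t_f<4\pi$, a constant Hamiltonian reaches the target and (3) suffices. Otherwise use the controller (8), and let $r$ be the right side of (13). For small $c$ we have $\Lambda a\sqrt L\le1$. We make Lemma 6 uniform over $\mathcal T$ by chaining from a nonzero level, as in [21].

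The set $\mathcal T$ has dimension $b=6dL$ and Gaussian width $6Lr\Delta w\le3Nrt_fm$. The distance $d_2$ is at most $\sqrt6$ times the Euclidean distance. Talagrand's majorizing measure theorem [22, Thm. 2.4.1] provides partitions of $\mathcal T$, indexed by $i\ge0$, into at most $2^{2^i}$ sets such that
$$\sum_i2^{i/2}\alpha_i(x)\le CNrt_fm\quad\text{for all }x\in\mathcal T.\tag{14}$$
Here $\alpha_i(x)$ is the $d_2$-diameter of the set containing $x$. The volumetric covering bound gives further partitions into at most $2^{2^i}$ sets of $d_\infty$-diameter at most $\beta_i=Ca\,2^{-2^i/b}$. Note that $\sum_i2^i\beta_i\le Cab$. Choose one point in each set of the common refinement at level $i$, and let $x_i$ be the point representing $x$. Then $x_i\to x$.

Let $i_0\ge2$ be the least integer with $2^{i_0}\ge\min\{N^2,b\}$. Apply (10) with $s=8\cdot2^i$ to all pairs $(x_i,x_{i+1})$ with $i\ge i_0$, and with $s=8\cdot2^{i_0}$ to all pairs $(0,x_{i_0})$. The total failure probability is at most
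$$8\sum_{i\ge2}2^{6\cdot2^i}e^{-8\cdot2^i}<1 .$$
Fix projectors for which all these bounds hold, and sum the bounds along the chain from $0$ to $x$.

For the first link, $d_2\le6a\sqrt L$, $d_\infty\le6a$, and $s\le16\min\{N^2,b\}$. It contributes at most $C(a\sqrt L+Kab/N^{3/2})$. For the remaining links, the three terms of (10) sum as follows.

- If $2^{i_0}\ge N^2$, the first terms sum to at most $Crt_fm$ by (14). Otherwise $2^{i_0}\ge b$, and $d_2\le\sqrt L\,d_\infty$ bounds their sum by $Ca\sqrt L$.
- The second terms sum to at most $Crt_fm$ by (14).
- The third terms sum to at most $CKab/N^{3/2}$.

By (2), $Kab/N^{3/2}\le C\nu\,rt_fm$. Also $\Lambda La^2\le a\sqrt L\le Crt_f\rho/\sqrt{\Omega t_f}$. Hence (9) gives, for every trajectory,
$$\angle(E(t_f),I)\le Crt_f\big[(1+\nu)m+\rho/\sqrt{\Omega t_f}\,\big]=Cc\,\theta .$$
This is at most $\theta$ when $c$ is small. ∎

### c) Local uncertainty

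For $k$-local uncertainty, the upper and lower bounds match uniformly in the size of the system.

**Theorem 5.** *For each $k$ there are constants $c_k,C_k>0$ and a function $\eta_k(\theta)$, tending to zero as $\theta\to0$, such that the following hold for every number of qubits $n$, every $k$-local set $\mathcal D$, and every target.*

*(i) If $\theta\le3^{-k}/4$ and $\Omega t_f\ge\pi$, then*
$$\frac{c_k\,\theta}{t_f\,(m+\rho/\sqrt{\Omega t_f})}\le\mathcal M^*_\Omega(t_f)\le\frac{C_k\,\theta}{t_f\,(m+\rho/\sqrt{\Omega t_f})}.$$

*(ii) If $\theta\le3^{-k}/4$, then every controllable plant satisfies*
$$\frac\theta\kappa\le\liminf_{t_f\to\infty}t_f\mathcal M^*(t_f)\le\sup_{t_f>0}t_f\mathcal M^*(t_f)\le(1+\eta_k(\theta))\frac\theta\kappa .$$
*Moreover, $\kappa/m\to1$ as $n\to\infty$, uniformly in $\mathcal D$.*

*Proof.* By (5), $\Lambda\theta\le1/4$ and $\chi\ge1-3\varepsilon-3^k\theta\ge1/2$. Also $\nu$ is bounded in terms of $k$ and tends to zero as $n\to\infty$. Theorems 1, 2 and 4 give (i), and (4) gives the last assertion.

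The lower bound in (ii) is Theorem 3. By Theorem 1 and (4), every controller has
$$\kappa t_f\mathcal M/\theta\le(1+4\varepsilon)(1+11\nu)/\chi .$$
Given $\eta>0$, choose $n_0$ such that $11\nu\le\eta$ for $n\ge n_0$. For these $n$, the right side is at most $1+2\eta$ once $\theta$ is small. For $n<n_0$, the converse in Theorem 3 gives the same bound once $\theta$ is small. ∎

### d) Quantum environments

Consider the coupling $\sum_{j=1}^pG_j\otimes B_j(t)$ to a bath, with fixed nonzero $G_j\in\mathfrak h$. The bath has any finite dimension and starts in any state uncorrelated with the system. The $B_j(t)$ are arbitrary measurable Hermitian operators with $\|B_j(t)\|_\infty\le r$. This includes the coupling of [3] in the interaction picture of any bath Hamiltonian.

Purify the bath state to a vector $\psi_B$, write $\hat G_j=U^\dagger G_jU$, and let
$$\dot\Psi=-i\sum_j(\hat G_j\otimes B_j)\Psi,\qquad\Psi(0)=|U_f^\dagger U(t_f)\rangle\otimes\psi_B .$$
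We take as fidelity $\|(\langle I|\otimes1)\Psi(t_f)\|$. This is the square root of the entanglement fidelity, and it reduces to the trace amplitude for scalar $B_j$. Let $\mathcal M_B$ and $\mathcal M_B^*$ be the resulting margins, and put
$$\sigma=\sum_j\|G_j\|_2,\qquad\Lambda_0=\max_j\|G_j\|_4^2/\|G_j\|_2^2 .$$

**Theorem 6.** *Every controllable plant satisfies*
$$\liminf_{t_f\to\infty}t_f\mathcal M_B^*(t_f)\ge\sqrt{N^2-1}\;\theta/\sigma .$$
*Conversely, if $\chi_0:=1-(2+\Lambda_0)\sin\theta>0$, then every controller satisfies*
$$t_f\mathcal M_B\le\sqrt{N^2-1}\,\sin\theta/(\chi_0\sigma).$$

*Proof.* Fix $\eta>0$. By Lemma 4 and Schur's lemma, there is a loop of period $t_p$ such that, for all $j$,
$$\frac1{t_p}\int_0^{t_p}|\hat G_j\rangle\langle\hat G_j|\,dt\le\frac{(1+\eta)^2\|G_j\|_2^2}{N^2-1}\,(1-P_I).$$
Use it as in Theorem 3, and write $\cos\varphi=\|(\langle I|\otimes1)\Psi\|$. We have $(\langle I|\otimes1)(\hat G_j\otimes B_j)\Psi=B_j(\langle\hat G_j|\otimes1)\Psi$. By Cauchy–Schwarz, one period therefore decreases $\cos\varphi$ by at most $v\sin\varphi+O(r^2)$, where
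$$v=(1+\eta)\,rt_p\sigma/\sqrt{N^2-1}.$$
The remainder is uniform in the bath. While $\eta\le\varphi\le\theta$, the angle grows by at most $v+O_\eta(r^2)$ per period. It changes by $O(r)$ over any one period and over the final segment. Letting $t_f\to\infty$ with $rt_f$ fixed, and then $\eta\to0$, proves the first claim.

For the converse, let $r$ be safe and take a bath of dimension $N^2$ in a pure state. Regard $\Psi$ as an $N^2\times N^2$ matrix, so that $\dot\Psi=-i\sum_j\hat G_j\Psi B_j^{\mathsf T}$. Let $S(t)$ be the largest unnormalized trace norm on the closure of the reachable set. It is nondecreasing and $S(0)=1$.

Write a maximizer as $\Psi=MO$ with $0\le M\le1$ and $O$ unitary. As in (1), $\langle I|M^2|I\rangle\ge\cos^2\theta$. Since $\operatorname{Tr}M^2=1$,
$$\langle I|M|I\rangle\ge\cos^2\theta,\qquad\|M(1-P_I)\|_F\le\sin\theta,\qquad S(t)\le1+\sqrt{N^2-1}\,\sin\theta .\tag{15}$$
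Put $u_j=\hat G_j/\|G_j\|_2$, and for a short time hold
$$B_j^{\mathsf T}=ir\,O^\dagger\big(|I\rangle\langle u_j|-|u_j\rangle\langle I|\big)O .$$
The trace norm of the evolving $\Psi$ is at least $\operatorname{Re}\operatorname{Tr}(O^\dagger\Psi)$, with equality initially. Hence, almost everywhere,
$$S'\ge r\sum_j\|G_j\|_2\,\big(\operatorname{Re}\langle u_j^2|M|I\rangle-\langle u_j|M|u_j\rangle\big).$$
Both $u_j$ and $u_j^2-I$ are orthogonal to $I$, and their norms are at most $1$ and $\Lambda_0$. By (15), each bracket is at least $\cos^2\theta-(1+\Lambda_0)\sin\theta\ge\chi_0$. Thus $S(t_f)\ge1+r\sigma\chi_0t_f$, and (15) gives the bound. ∎

## VI. Case Study: Qubits and a Spin Chain

For independent scalar parameters, $\mathcal D=\sum_j[-1,1]\,G_j$, the mean half-width is $m=\omega_N\sigma$. Here $\omega_N$ is the mean absolute value of one coordinate on the unit sphere of $\mathbb R^{N^2-1}$. We have $\omega_2=1/2$, $\omega_8\approx0.10092$, and $N\omega_N\to\sqrt{2/\pi}$.

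Cauchy–Schwarz and Schur's lemma give $\kappa\le\sigma/\sqrt{N^2-1}$, while (2) gives $\kappa\ge\sqrt{2/\pi}\,\sigma/\sqrt{N^2-1}$, because $w=\sqrt{2/\pi}\,\sigma$. By Theorems 3 and 6, for long gates and tight thresholds a quantum bath therefore reduces the optimal margin by a factor of at most $\sqrt{\pi/2}$.

For one qubit with one uncertain parameter, $\kappa=m=\rho/2$. In the same limit, optimal control improves on (3) by exactly a factor of two.

The three-spin Heisenberg chain of [1], driven on its first spin, is controllable [23]. Its drift has eigenvalues $1,0,-2$ with multiplicities $4,2,2$. For $\mathcal D=[-1,1]H_0$, this gives $\rho^2=3/2$ and $K^2=8/3$. At $t_f=15$ and $\varepsilon=10^{-3}$, (3) and Theorem 1 show that every perfect controller has
$$2.43\times10^{-3}\le\mathcal M\le2.44\times10^{-2}$$
against time-varying drift uncertainty. The upper bound also holds for imperfect controllers, with any pulse amplitudes and any number of intervals. For sufficiently long gates, the optimal gain over (3) lies between $7.9$ and $10.1$.

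Finally, let $n$ qubits be exposed to independent uncertain fields along all $3n$ single-qubit Pauli operators. Then $\rho=\sqrt{3n}$ and $m=3n\,\omega_N$. For $\theta\le1/12$ and $\Omega t_f\ge\pi$, Theorem 5 gives, up to absolute constants,
$$\mathcal M^*_\Omega(t_f)\asymp\frac{\theta}{t_f\sqrt n}\,\min\Big\{\sqrt{\Omega t_f},\ \frac{2^n}{\sqrt n}\Big\}.$$
The first factor is the norm-based certificate (3). The second is the largest gain that control can add to it.

## VII. Conclusion

Under arbitrary time variation, the optimal fidelity margin is governed by the width of the uncertainty set. For $k$-local uncertainty and a sufficiently tight threshold, the best gain over a norm-based certificate grows as the square root of control strength times gate time. It saturates at the ratio of radius to mean half-width, and no controller does better by more than a factor depending on $k$.

These results concern the trace-amplitude fidelity and do not assert the same gain for the worst input state. By Theorem 2, saturation requires $\Omega t_f$ of order at least $(\rho/m)^2$, which for local uncertainty is exponential in the number of qubits. The controllers of Theorem 4 are chosen at random and use nonlocal Hamiltonians. Whether local controls attain the same square-root law remains open.
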